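# Lower Bounds for Koopman Actor–Critic Control with Vanishing Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that policy gradient with deep Koopman representation (PGDK), an actor–critic method of Hao, Heredia and Mou, misses the optimal controller even on deterministic linear-quadratic problems, where its model, critic class and policy class are exact. The cause is its critic, which follows the full gradient of the squared temporal-difference error. We consider one continuing run with Gaussian exploration and power-law schedules whose effective step sizes are not summable. Almost surely, any stabilizing limit of the gain solves matrix equations that do not involve the exploration level. The optimal gain never solves them if the state matrix is invertible. For one input and $n$ states, the solution is unique when the discount factor $\gamma$ is near one, and its critic tends to the analytic center of the Riccati inequality as $\gamma\to1$. For one input, the worst-case ratio of impulse-response cost to the optimum is exactly $n+1$. For any controllable plant sampled with a small period $h$, every stabilizing limit with a strictly convex actor objective costs $\Omega\big(h/(1-\gamma+h^2)\big)$ times the optimum from every initial state. Strict convexity is automatic for one input, and this order is attained.

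## I. Introduction

Optimal controllers for unknown systems are often learned by an actor–critic loop, in which a critic estimates the cost of a policy and an actor improves the policy against that estimate. For the linear quadratic regulator, such loops are known to find the optimum when the critic solves the Bellman equation consistently [2], [3].

Hao, Heredia and Mou [1] add a learned Koopman model to the loop. Their method, PGDK, fits a state-value critic by gradient descent on the squared temporal-difference (TD) error and differentiates it through a one-step prediction. Their Theorem 1 bounds the smallest squared norm of the *estimated* policy gradient over $k$ iterations by $O(k^{-1/4})$. They also assert global optimality under convexity, and their online algorithm lets the exploration noise decay in order to remove its effect. Exact Koopman models with a constant input matrix are restrictive [4], [5], so one might expect model error to be the only obstacle to an optimality guarantee.

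The squared TD error is, however, a biased criterion when transitions are random. This was observed by Werbos [6] and is the double-sampling problem of Baird [7]. Jia and Zhou [8] identify the resulting critic for a fixed policy on a diffusion. Lee and Yang [9] show that Bellman residual minimization can yield a poor policy when the features are misspecified. These results do not settle the behavior of PGDK on a deterministic plant with exact features, where the only noise in the transitions is chosen by the learner and tends to zero. To our knowledge, the controller reached in that case has not been identified.

This paper characterizes the possible stabilizing limits for linear-quadratic problems and bounds their cost. The contributions are the following.

- **The bias survives vanishing exploration.** In a continuing run with the schedules of Assumption 1 below, stabilizing limits almost surely solve equations independent of the noise level. If the state matrix is invertible and the optimal gain is stabilizing, convergence to that gain has probability zero.
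- **A sharp factor for one input.** As $\gamma\to1$, the unique equilibrium tends to the analytic center of the Riccati inequality. The worst-case ratio of impulse-response costs is $n+1$.
- **A sharp lower bound for sampled plants.** For any number of inputs and $\gamma=1-\beta h$ with $0\le\beta\le1$ and $h$ small, equilibria with a strictly convex actor objective are almost undamped. They lose a factor $\Omega(1/(\beta+h))$ from every initial state.

The analytic center and its defining equations are due to Genin, Nesterov and Van Dooren [10] and Bankmann et al. [11]. The latter also show that the closed loop at the continuous-time center has purely imaginary poles. What is new here is the connection with TD learning and the resulting cost bounds, including discounted and multi-input cases that the center does not describe.

Section II states the problem and Section III the results. Section IV works out two examples, and Section V concludes. Proofs are in the Appendix.

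***Notations.*** $A'$ is the transpose, $Tr$ the trace, and $\|\cdot\|$ the Euclidean or induced norm. The symbols $\succ,\succeq$ order symmetric matrices. A matrix is *stable* if its eigenvalues lie in the open unit disk. Matrix gradients use the Frobenius inner product.

## II. The Problem

Consider
$$x_{k+1}=Ax_k+Bu_k,\qquad c(x,u)=x'Qx+u'Ru,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $(A,B)$ controllable, and $Q,R\succ0$. The policy is $u=Kx$. Its discounted cost from $x$, when finite, is $J_K(x)=x'P_Kx$. Write $K^*$, $P^*$ and $J^*$ for the optimal gain, matrix and cost. The algorithm uses $0<\gamma<1$, and we also study its equilibrium equations at $\gamma=1$.

Take the lifting $g(x,\theta^f)=\theta^fx$ with a nonzero scalar $\theta^f$. On any batch satisfying the rank condition of [1], least squares recovers (1) exactly and the Koopman loss is zero. We therefore grant PGDK the exact model. Take the critic
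$$V(x)=x'Px+v,\qquad P=P'.$$
The dynamics, the cost functions and the optimal policy are then all realizable.

We run Algorithm 2 of [1] for one continuing episode, from arbitrary initial values. At time $k$ it applies
$$u_k=K_kx_k+\sigma_kw_k,\qquad w_k\sim\mathcal N(0,I)\ \text{i.i.d.}$$
It stores the last $N$ transitions and independently draws a uniform batch $\mathcal I_k$ of $\tilde N\le N$ of them. It then updates
$$(P_{k+1},v_{k+1})=(P_k,v_k)-\alpha_k^J\nabla_{P,v}\mathbf L_J,\qquad K_{k+1}=K_k-\alpha_k^\mu\nabla_K\hat J,\tag{2}$$
where
$$\mathbf L_J=\frac1{2\tilde N}\sum_{i\in\mathcal I_k}\big(c(x_i,u_i)+\gamma V(x_{i+1})-V(x_i)\big)^2,$$
$$\hat J=\frac1{\tilde N}\sum_{i\in\mathcal I_k}\big(c(x_i,Kx_i)+\gamma V(Ax_i+BKx_i)\big).$$
The objective $\hat J$ uses the updated critic.

**Assumption 1.** The sequences $\alpha_k^J$, $\alpha_k^\mu$ and $\sigma_k$ are positive multiples of $(k+1)^{-a}$, $(k+1)^{-b}$ and $(k+1)^{-s}$, where $a>0$, $b,s\ge0$, $a+4s\le1$ and $b+2s\le1$.

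The last two inequalities say that the effective step sizes $\alpha_k^J\sigma_k^4$ and $\alpha_k^\mu\sigma_k^2$ are not summable. Constant and vanishing exploration are both allowed.

The **problem of interest** is to determine the stabilizing gains to which (2) can converge, and how much they cost.

**Remark 1.** The critic update in (2) is the one written in [1], namely the full gradient of $\mathbf L_J$. The convergence result quoted there from [12] concerns semi-gradient TD, a different recursion to which our bounds do not apply. Like the experiments of [1], we use a continuous state space and quadratic costs, although its analysis posits a countable state space and bounded costs and features. For $s>0$, Lemma 2 below still holds if the cost and features are truncated outside a neighborhood of the origin. Its proof uses only the tail of a run on which $(x_k,u_k)\to0$.

## III. Main Results

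### A. Challenges and Key Ideas

For a pair $(P,K)$, define
$$L=A+BK,\qquad H=R+\gamma B'PB,$$
$$G=RK+\gamma B'PL,\qquad \Delta=Q+K'RK+\gamma L'PL-P.$$
Starred symbols denote values at $(P^*,K^*)$, where $G=0$ and $\Delta=0$. With $u=Kx+\sigma w$, the TD error is
$$\delta=x'\Delta x+2\sigma w'Gx+\sigma^2w'Hw-(1-\gamma)v.\tag{3}$$
The expected actor gradient is $2G\,\mathbb E[xx']$. The actor objective is strictly convex in the input exactly when $H\succ0$.

The noise terms in (3) appear to be negligible for small $\sigma$. But once a stable loop has settled, the state is excited only by exploration. Its stationary law is $\mathcal N(0,\sigma^2\Sigma)$, where
$$\Sigma=L\Sigma L'+BB',\qquad \Sigma\succ0.\tag{4}$$
All three random terms of (3) are then of order $\sigma^2$. The critic accepts a Bellman error $\Delta\ne0$ in exchange for a smaller variance of $w'Hw$, and $\sigma$ cancels from this trade. The difficulty is that the actor changes $\Sigma$ in response, so the cost of the bias must be read from a coupled nonlinear system.

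### B. The Equilibria of the Framework

**Definition 1.** A pair $(P,K)$ is an *equilibrium* if $L$ is stable and, for some $v$, both expected gradients in (2) vanish under the stationary law generated by $K$.

**Lemma 1.** *Let $0<\gamma\le1$ and $\sigma>0$. A pair $(P,K)$ is an equilibrium if and only if $L$ is stable and*
$$G=0,\qquad \Sigma\Delta\Sigma=\gamma\sum_{t\ge0}\gamma^tL^tBHB'(L')^t.\tag{5}$$
*At an equilibrium:*

1. *The first-order conditions also hold for all square-integrable perturbations of the critic and the policy.*
2. *If $H\succ0$, then $\Delta\succ0$ and $P\prec P^*$.*
3. *If $m=1$, then $H>0$.*

Equations (5) do not contain $\sigma$. By item 1, enlarging the function classes does not remove an equilibrium. The next lemma connects (5) with the stochastic algorithm, without assuming that the critic converges or stays bounded.

**Lemma 2.** *Let $0<\gamma<1$ and let Assumption 1 hold. Almost surely, if $K_k$ converges to a gain $K$ with $A+BK$ stable, then $P_k$ converges to a matrix $P$, and $(P,K)$ is an equilibrium.*

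### C. Analysis

The first theorem excludes the optimal gain.

**Theorem 1.** *Let $\det A\ne0$ and $0<\gamma<1$.*

*(a) Let $x$ have any law with finite fourth moments and $\mathbb E[xx']\succ0$. Let $u=K^*x+\sigma w$, with $\sigma>0$ and $w\sim\mathcal N(0,I)$ independent of $x$. There is no critic $(P,v)$ for which the expected critic gradient and the expected actor gradient at $K^*$ both vanish.*

*(b) If Assumption 1 holds and $L^*$ is stable, then $\mathbb P(K_k\to K^*)=0$.*

Part (a) also covers the expected gradients for finite episodes, and for offline data recorded from the optimal controller with added exploration.

For one input, define
$$\mathcal J(K)=R+\gamma B'P_KB.$$
This is the cost incurred when a unit input is applied at rest and the feedback acts thereafter. For $\gamma=1$, the Riccati inequality is $M(P)\succeq0$, where
$$M(P)=\begin{bmatrix}Q+A'PA-P&A'PB\\B'PA&R+B'PB\end{bmatrix}.$$
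Its maximal solution is $P^*$. Its *analytic center* maximizes $\det M(P)$ subject to $M(P)\succ0$.

**Theorem 2.** *Let $m=1$.*

*(a) For $0<\gamma\le1$, every equilibrium satisfies $\mathcal J(K)<(1+\gamma^2n)\mathcal J(K^*)$.*

*(b) For $\gamma=1$ there is exactly one equilibrium, and its critic matrix is the analytic center. It satisfies*
$$\mathcal J(K)\det L=(n+1)\,\mathcal J(K^*)\det L^*.\tag{6}$$
*In particular, if $\det A\ne0$, then*
$$(n+1)|\det L^*|<\frac{\mathcal J(K)}{\mathcal J(K^*)}<n+1.\tag{7}$$

*(c) For each problem there is $\gamma_0<1$ such that, for $\gamma\in(\gamma_0,1]$, the equilibrium exists, is unique, and is continuous in $\gamma$. It is locally exponentially stable for the mean dynamics of (2), with $v$ at its optimal value, for every ratio of the two step sizes.*

*(d) The supremum of $\mathcal J(K)/\mathcal J(K^*)$ over all such problems with $n$ states, all $\gamma\in(0,1)$ and all equilibria is $n+1$.*

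The cost $\mathcal J$ includes the term $R$, which no feedback can reduce. Measured by the cost from an initial state, the loss is unbounded. Consider a controllable continuous-time pair $(A_c,B_c)$ sampled with period $h$, so that
$$A=I+hA_c+O(h^2),\qquad B=hB_c+O(h^2),\tag{8}$$
with $Q,R$ fixed. This includes zero-order hold and Euler sampling.

**Theorem 3.** *For every family (8), with any number of inputs, there are $c_1,c_2,h_0>0$ with the following property. If $h\le h_0$ and $1-h\le\gamma\le1$, every equilibrium with $H\succ0$ satisfies*
$$1-(\det L)^2\le c_1\big(h\sqrt{1-\gamma}+h^2\big)\tag{9}$$
*and*
$$J_K(x)\ge\frac{c_2h}{1-\gamma+h^2}\,J^*(x)\qquad\text{for all }x\in\mathbb R^n.\tag{10}$$
*The scalar integrator attains both orders.*

For $\gamma<1-h$, inequality (10) holds trivially once $c_2\le1$. Every pole of $L$ has modulus at least $|\det L|$. Thus (9) says that all continuous-time damping rates are $O(\sqrt{1-\gamma}+h)$ and vanish as sampling becomes faster.

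**Remark 2.** The estimated policy gradient is zero at every equilibrium. Hence no improvement of the rate in Theorem 1 of [1] can by itself give an optimality guarantee. Our quantitative bounds concern data excited by exploration. They are not claimed for short episodes restarted from a fixed nondegenerate distribution while $\sigma\to0$.

## IV. Numerical Examples

The values below are computed from the equilibrium equations, not from simulation.

### A. LTI System

**Setup.** Let $n=m=1$ and $0<A\le1$. Rescaling the state and the cost gives $B=R=1$, with state weight $q=QB^2/R$. Write $\ell=A+BK$.

**Analysis.** The equation $G=0$ gives $H=A/\ell$, so $\ell>0$ by Lemma 1. It also gives $P=(H-1)/\gamma$ and $\Delta=q+A^2-A\ell-P$. The second equation in (5) reads $\Delta=\gamma H(1-\ell^2)^2/(1-\gamma\ell^2)$. Eliminating $P$ yields
$$\frac1A+\gamma A+\frac{\gamma q}A=\varphi(\ell):=\frac1\ell+\gamma\ell+\frac{\gamma^2(1-\ell^2)^2}{\ell(1-\gamma\ell^2)}.\tag{11}$$
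The optimal pole solves the same equation without the last term.

Since $\varphi(\ell)=\ell^{-1}\big(2\gamma+(1-\gamma)^2/(1-\gamma\ell^2)\big)$, we have
$$\ell^2\varphi'(\ell)=-2\gamma+\frac{(1-\gamma)^2(3\gamma\ell^2-1)}{(1-\gamma\ell^2)^2}<0.$$
So $\varphi$ decreases from $\infty$ to $1+\gamma$ on $(0,1)$. The left side of (11) exceeds $1+\gamma$, and there is exactly one equilibrium for every $\gamma$.

Fix any $\gamma$ and $A<1$, and let $q\to0$. As $\varphi(A)>1/A+\gamma A$, the pole tends to a value larger than $A$. The learned feedback has the wrong sign, and its cost is at least $(\ell-A)^2x^2$. Applying no control costs only $qx^2/(1-\gamma A^2)$. The cost ratio is therefore unbounded at every fixed discount factor.

For $A=1$ we have $P>0$. The cost, lifting and critic are then all convex, and the equilibrium is still suboptimal.

### B. Inverted Pendulum

**Setup.** Linearize the pendulum of [1] about the upright position, with its values $h=0.02$, $Q=\mathrm{diag}(1,0.1)$ and $R=0.001$. We choose gravity $10$, unit mass and length, and $\gamma=1$. Trajectories can be written as
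$$\theta_t=3h^2y_{t+1},\qquad \dot\theta_t=3h(y_{t+1}-y_t),\qquad u_t=y_{t+2}-2.006y_{t+1}+y_t.$$

**Analysis.** In the variables $(y_t,y_{t+1},y_{t+2})$, the matrix $M(P)/R$ ranges over all symmetric matrices whose main, first and second upper diagonals sum to
$$\pi_0=6.745476,\qquad \pi_1=-4.372,\qquad \pi_2=1.$$
Reversing the variables preserves this set and the determinant. The unique center is therefore
$$\begin{bmatrix}\eta&\pi_1/2&1\\ \pi_1/2&\pi_0-2\eta&\pi_1/2\\ 1&\pi_1/2&\eta\end{bmatrix},\qquad \eta=H/R.$$
Maximizing the determinant gives the larger root of $3\eta^2-\pi_0\eta+\pi_1^2/4-1=0$, namely $\eta\approx1.1906$. The learned poles are the roots of $\eta z^2+\pi_1z/2+1$. The optimal poles are the stable roots of $z^2+z^{-2}+\pi_1(z+z^{-1})+\pi_0$.

| Controller | Poles | $\mathcal J/R$ | Cost from $x=B$, divided by $R$ |
|---|---|---|---|
| Optimal | 0.550, 0.939 | 1.937 | 0.937 |
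| Equilibrium | 0.864, 0.972 | 3.572 | 2.572 |

The equilibrium stabilizes the linearized pendulum, but costs about $2.7$ times the optimum from this state.

## V. Concluding Remarks

An exact Koopman model and vanishing exploration do not make PGDK optimal in a continuing linear-quadratic task. The loss comes from the critic's update. At $(P^*,K^*)$, with the appropriate constant $v$, the TD error has zero conditional mean, so semi-gradient TD is stationary there on the same data.

We have not proved that the stochastic iterates converge. The results say that they either have no stabilizing limit or approach an equilibrium. Global convergence, existence and uniqueness for several inputs, and nonlinear plants are left open.

## VI. Appendix

Throughout, put $\Sigma_\gamma=\sum_{t\ge0}\gamma^tL^tBB'(L')^t$. Whenever $G=0$,
$$c(x,u)+\gamma(x^+)'Px^+-x'Px=x'\Delta x+(u-Kx)'H(u-Kx),\tag{12}$$
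where $x^+=Ax+Bu$. Also $A=(I+\gamma BR^{-1}B'P)L$, and hence
$$\det H\,\det L=\det R\,\det A.\tag{13}$$

### A. Proof of Lemma 1

Under the stationary law, the three random terms in (3) are uncorrelated. Gaussian moment formulas give
$$\tfrac12\mathbb E\delta^2=\tfrac12(\mathbb E\delta)^2+\sigma^4\mathcal L,\qquad \mathcal L=Tr\big((\Delta\Sigma)^2\big)+2\,Tr(G\Sigma G')+Tr(H^2).\tag{14}$$
For $\gamma<1$, stationarity in $v$ means $\mathbb E\delta=0$, which a unique $v$ achieves. For $\gamma=1$, $\mathbb E\delta=\mathbb Ec$ does not depend on the critic. In both cases the critic condition is $F:=\frac12\nabla_P\mathcal L=0$. With $Y=\Sigma\Delta\Sigma$,
$$F=\gamma LYL'-Y+\gamma BHB'+\gamma\big(L\Sigma G'B'+BG\Sigma L'\big).$$
The actor condition is $G=0$. Given this, $F=0$ is a Lyapunov equation whose solution is (5).

We record that $\mathcal L$ is a strictly convex quadratic in $P$, because $P\mapsto\gamma L'PL-P$ is injective for stable $L$. For $\gamma<1$, (14) is therefore strictly convex in $(P,v)$.

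*Item 1.* The states $x$ and $x^+$ have the same Gaussian law. For any square-integrable $\psi$,
$$\mathbb E\big[\delta\,(\gamma\psi(x^+)-\psi(x))\big]=\mathbb E[\psi_0(x)\psi(x)],$$
where $\psi_0(y)=\gamma\mathbb E[\delta\mid x^+=y]-\mathbb E[\delta\mid x=y]$. The function $\psi_0$ is a quadratic form plus a constant, so it belongs to the critic class. Taking $\psi=\psi_0$ shows that $\psi_0=0$. For the actor, the input derivative $2Gx$ vanishes at every $x$.

*Item 2.* If $H\succ0$, then (5) and controllability give $\Delta\succ0$. Sum (12) with weights $\gamma^t$ along an optimal trajectory. Since its cost is finite and $Q\succ0$, we have $\gamma^t\|x_t\|^2\to0$. Hence $P^*-P\succeq\Delta\succ0$.

*Item 3.* For $m=1$, (5) gives $\Delta=\gamma H\Sigma^{-1}\Sigma_\gamma\Sigma^{-1}$. Since $P_K-P=\sum_t\gamma^t(L')^t\Delta L^t$,
$$\mathcal J(K)=H+\gamma\,Tr(\Delta\Sigma_\gamma)=H\Big(1+\gamma^2\,Tr\big((\Sigma^{-1}\Sigma_\gamma)^2\big)\Big).\tag{15}$$
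The left side is positive, so $H>0$. ∎

### B. Proof of Lemma 2

The proof is a pathwise version of the usual averaging method of stochastic approximation [13].

**1) Averaging the data.** Fix $0<\varepsilon<a$. Divide time into blocks $[k_j,k_{j+1})$ with $k_j=\lceil j^{1+\varepsilon}\rceil$. Their lengths satisfy $n_j\asymp j^\varepsilon$. Each schedule is constant on a block up to a factor $1+o(1)$, and $n_j\alpha^J_{k_j}\to0$.

Consider a monomial in finitely many lagged coordinates of $w_k$, possibly multiplied by the indicator that the transition of a given age is sampled at time $k$. This sequence is stationary, finitely dependent, and has all moments. Split it into finitely many independent subsequences. The Marcinkiewicz–Zygmund inequality bounds the $2p$-th central moment of its block average by $O(n_j^{-p})$, which is summable for $p>1/\varepsilon$.

By Borel–Cantelli, almost surely the block averages of all these countably many sequences converge to their means. Also, almost surely, $\|w_k\|=O(\sqrt{\log k})$. Fix such a path on which $K_k\to K$ with $L$ stable.

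The normalized state $\xi_k=x_k/\sigma_k$ satisfies
$$\xi_{k+1}=\frac{\sigma_k}{\sigma_{k+1}}\big((A+BK_k)\xi_k+Bw_k\big),$$
and the coefficients tend to $L$ and $B$. Choose a norm $|\cdot|$ in which $L$ has induced norm less than some $\rho<1$. For large $k$,
$$|\xi_{k+1}|\le\rho|\xi_k|+C\|w_k\|,\qquad |\xi_{k+1}|^4\le\rho|\xi_k|^4+C'\|w_k\|^4,$$
where the second inequality follows by convexity. The first gives $|\xi_k|=O(\sqrt{\log k})$. Summing the second shows that block averages of $|\xi_k|^4$ are bounded, also after any fixed time shift.

For fixed $l$, put $\xi_k^{(l)}=\sum_{i<l}L^iBw_{k-1-i}$. Then
$$|\xi_k-\xi_k^{(l)}|\le\rho^l|\xi_{k-l}|+o(1)\sum_{i<l}\|w_{k-1-i}\|.$$
Apply Hölder's inequality, let $j\to\infty$, and then let $l\to\infty$. It follows that, for every polynomial of degree at most four in $(x_i,u_i,x_{i+1})/\sigma_k$, the block averages of its batch means converge to its stationary expectation under $K$ with $\sigma=1$. The corresponding averages of absolute values are bounded.

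**2) Convergence of the critic.** Put $\vartheta_k=(P_k,v_k/\sigma_k^2)$. In these variables, (2) is a gradient step on the loss of the normalized batch. The step size is $\alpha_k^J\sigma_k^4$ for $P$ and $\alpha_k^J$ for the second component. That component is then multiplied by $(\sigma_k/\sigma_{k+1})^2=1+o(\alpha_k^J)$. Here we use that $s>0$ forces $a<1$.

The gradient is affine in $\vartheta_k$, and its coefficients are polynomials of the kind just averaged. By Gronwall's inequality, $\vartheta_k$ changes by $o(1)(1+\|\vartheta_{k_j}\|)$ within block $j$.

Let $\hat\vartheta$ be the minimizer of (14) at $\sigma=1$, and let $\Gamma\succ0$ be its Hessian. The error $e_j=\vartheta_{k_j}-\hat\vartheta$ satisfies
$$e_{j+1}=e_j-\mathrm{diag}(p_jI,q_j)\big(\Gamma e_j+o(1)(1+\|e_j\|)\big),\tag{16}$$
where $q_j=n_j\alpha^J_{k_j}\to0$, $p_j=q_j\sigma_{k_j}^4$, and $\sum_jp_j=\infty$.

We claim that there are a norm $U$ and $\kappa>0$ such that, for each $\eta>0$ and all large $j$,
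$$U(e_{j+1})\le(1-\kappa p_j)\max\{U(e_j),\eta\}.\tag{17}$$
If $s=0$, take $U(e)=\|\mathrm{diag}(\sigma_0^{-2}I,1)e\|$. In this norm the linear part of (16) is the identity minus $q_j$ times a fixed positive definite matrix, and (17) follows.

If $s>0$, then $p_j=o(q_j)$. Split $e=(e^1,e^2)$ and set
$$y=e^2+\Gamma_{22}^{-1}\Gamma_{21}e^1,\qquad S=\Gamma_{11}-\Gamma_{12}\Gamma_{22}^{-1}\Gamma_{21}\succ0.$$
Then (16) becomes
$$e^1_{j+1}=e^1_j-p_j\big(Se^1_j+\Gamma_{12}y_j+o(1)(1+\|e_j\|)\big),$$
$$y_{j+1}=y_j-q_j\big(\Gamma_{22}y_j+o(1)(1+\|e_j\|)\big).$$
Let $\lambda=\lambda_{\min}(S)$ and $U(e)=\max\{\|e^1\|,(1+2\|\Gamma_{12}\|/\lambda)|y|\}$. For large $j$, the two entries of this maximum after the update are at most $\max\{U(e_j),\eta\}$ times $1-\lambda p_j/4$ and $1-\Gamma_{22}q_j/2$, respectively. This proves (17).

Since $\sum_jp_j=\infty$ and $\eta$ is arbitrary, $e_j\to0$. Thus $P_k$ converges to the minimizer $P$ of $\mathcal L(\cdot,K)$.

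**3) The actor.** Averaging once more gives
$$K_{k_{j+1}}-K_{k_j}=-2n_j\alpha^\mu_{k_j}\sigma_{k_j}^2\big(G\Sigma+o(1)\big),$$
where $G$ is evaluated at $(P,K)$. The scalar factors are not summable and $K_k$ converges. Hence $G\Sigma=0$, and $(P,K)$ is an equilibrium. ∎

### C. Proof of Theorem 1

Suppose both gradients vanish, and put $D=P-P^*$. The actor condition is $G=0$. Subtracting the same equation for $P^*$ gives $B'DL^*=0$. By (13), $L^*$ is invertible, so $DB=0$ and $H=H^*$. Therefore
$$\delta=x'\Delta x+\sigma^2w'H^*w-(1-\gamma)v,\qquad \Delta=\gamma(L^*)'DL^*-D.$$

Stationarity in $v$ gives $\mathbb E\delta=0$. Since $DB=0$, the derivative of $\delta$ with respect to $P$ in direction $D$ is $x'\Delta x$. Stationarity in this direction and independence give
$$0=\mathbb E[\delta\,x'\Delta x]=\mathrm{Var}(x'\Delta x).$$
Consequently $\delta=\sigma^2(w'H^*w-Tr\,H^*)$ almost surely. The derivative of the loss in direction $I$ is then
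$$\mathbb E\big[\delta\,(\gamma\|x^+\|^2-\|x\|^2)\big]=2\gamma\sigma^4\,Tr(H^*B'B)>0,$$
a contradiction. This proves (a). Part (b) follows from (a) and Lemma 2. ∎

### D. Proof of Theorem 2

**1) Upper bound.** The eigenvalues of $\Sigma^{-1}\Sigma_\gamma$ lie in $(0,1]$. By Lemma 1, $0<H<H^*=\mathcal J(K^*)$. Part (a) follows from (15).

**2) The analytic center.** Let $\gamma=1$. For a stabilizing gain $K$, let $Z\succ0$ be the stationary covariance of $(x,u)/\sigma$. Put $\Phi=[A\ B]$ and $\Psi=[I\ 0]$. Stationarity gives
$$\Phi Z\Phi'=\Psi Z\Psi'.\tag{18}$$
Thus $Tr(M(P)Z)$ does not depend on $P$. The affine map $P\mapsto M(P)$ is injective, because it determines $L'PL-P$. The convex set $\{P:M(P)\succ0\}$ is therefore bounded, and it contains $0$. On this set $\log\det M$ is strictly concave and tends to $-\infty$ at the boundary. It has exactly one critical point.

For $P$ in this set, choose $K$ so that $G=0$. By (12), $M(P)$ is congruent to $\mathrm{diag}(\Delta,H)$. The derivative of $\log\det M$ in direction $D$ is
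$$Tr\big(\Delta^{-1}(L'DL-D)\big)+B'DB/H.$$
So $P$ is the center exactly when
$$\Delta^{-1}=L\Delta^{-1}L'+BB'/H,\tag{19}$$
which is the center equation of [11].

Equation (19) forces $L$ to be stable. Indeed, for a left eigenvector $y$ with eigenvalue $\ell$, controllability gives
$$(1-|\ell|^2)\,\bar y'\Delta^{-1}y=|\bar y'B|^2/H>0.$$
Hence (19) is equivalent to stability together with $\Delta=H\Sigma^{-1}$. This is precisely (5) for $m=1$ and $\gamma=1$. Conversely, every equilibrium has $M(P)\succ0$ by Lemma 1. The equilibrium is therefore unique and is the center.

By (15), $\mathcal J(K)=(n+1)H$. Applying (13) to $(P,K)$ and $(P^*,K^*)$ gives (6). Since $|\det L|<1$, (7) follows.

**3) Local stability.** Still with $\gamma=1$, we have
$$\mathcal L=Tr\big((MZ)^2\big),\qquad F=\Phi ZMZ\Phi'-\Psi ZMZ\Psi'.$$
At the equilibrium, $\Delta=H\Sigma^{-1}$ gives $MZ=HI$. This has the form of the central-path condition in semidefinite programming [14]. A variation of $K$ therefore changes $ZMZ$ by $2H\,dZ$ to first order. Since (18) holds for every stabilizing $K$, it follows that $\partial F/\partial K=0$.

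The Jacobian of $(F,G\Sigma)$ in $(P,K)$ is thus block lower triangular. Its first diagonal block is positive definite by strict convexity of $\mathcal L$. Its second is $dK\mapsto H\,dK\,\Sigma$, which is also positive definite. The implicit function theorem gives a continuous, locally unique branch of equilibria near $\gamma=1$.

After the first block row is multiplied by a large constant $\lambda$, the Jacobian has a positive definite symmetric part. This persists along the branch near $\gamma=1$. The mean dynamics are
$$\dot P=-\kappa_1F,\qquad \dot K=-\kappa_2G\Sigma.$$
For all $\kappa_1,\kappa_2>0$, the function $\lambda\|dP\|_F^2/\kappa_1+\|dK\|_F^2/\kappa_2$ is a strict Lyapunov function for their linearization.

**4) Uniqueness near $\gamma=1$.** Take any sequence of equilibria with $\gamma\to1$, and let $P_1^*$ be the undiscounted optimal matrix. Lemma 1 gives $P\preceq P_1^*$ and $0<H\le R+B'P_1^*B$. By (4) and (5),
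$$Tr\big((Q+K'RK-(1-\gamma)P)\Sigma\big)+R=Tr(\Delta\Sigma)+H\le(n+1)H.$$
Eventually $Q-(1-\gamma)P\succeq Q/2$, so $\Sigma$ is bounded.

The gains are bounded too. For a controllable single-input pair, $K$ is an affine function of the characteristic polynomial of $L$, and stable monic polynomials of degree $n$ form a bounded set. Any subsequential limit of $(K,\Sigma)$ satisfies (4), so its closed loop is stable by the eigenvector argument above.

Near that limit, the minimizer $P$ of $\mathcal L$ is continuous in $(K,\gamma)$. The limit is therefore the equilibrium at $\gamma=1$, and the sequence eventually lies on the branch. This proves (c).

**5) Sharpness.** Take any single-input family (8) with $n$ states and $\gamma=1$. Step 2 of the next proof gives $\|P^*\|=O(1/h)$. Hence $H^*\to R$, and $\det L^*\to1$ by (13). Part (d) follows from (7), continuity in $\gamma$, and (a). ∎

### E. Proof of Theorem 3

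Positive constants $c_0,C$ may change from line to line. They depend only on the family (8) and on $Q,R$.

**1) Slow poles give slow trajectories.** Suppose all eigenvalues $\ell_i$ of $L$ have modulus at least $r>0$, and $\omega=\gamma r^2<1$. We claim that, for every $y$,
$$\sum_{t\ge0}\gamma^t\|L^ty\|^2\ge\frac{\|y\|^2}{n^24^n(1-\gamma r^2)}.\tag{20}$$
Cayley–Hamilton for $L^t$ gives $\prod_i(I-\ell_i^{-t}L^t)=0$. Expanding the product and applying Cauchy–Schwarz,
$$\|y\|^2\le\Big(\sum_{i=1}^n\binom ni r^{-it}\|L^{it}y\|\Big)^2\le4^n\omega^{-nt}\sum_{i=1}^n\gamma^{it}\|L^{it}y\|^2.$$
Multiply by $\omega^{nt}$, sum over $t\ge0$, and use $1-\omega^n\le n(1-\omega)$. This proves (20), which also applies to $L'$.

**2) Bounds on the equilibrium.** Let $T=\lceil1/h\rceil$, so that $\gamma^T\ge1/4$ for small $h$. Uniformly for $K$ in a bounded set,
$$\frac1h\sum_{t<T}L^tBB'(L')^t\longrightarrow\int_0^1e^{\tau L_c}B_cB_c'e^{\tau L_c'}\,d\tau\succ0,\tag{21}$$
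where $L_c=A_c+B_cK$.

Take $K=0$ in (21). Minimum-energy inputs steer $x$ to $0$, and $0$ to $x$, in $T$ steps with states and inputs of size $O(\|x\|)$. Each transfer costs at most $C\|x\|^2/h$. In particular,
$$J^*(x)\le C\|x\|^2/h.\tag{22}$$

At an equilibrium with $H\succ0$, the right side of (12) is nonnegative. Sum (12) with weights $\gamma^t$ along each of the two transfers. This gives
$$x'Px\le C\|x\|^2/h,\qquad -\gamma^Tx'Px\le C\|x\|^2/h.$$
Thus $\|P\|=O(1/h)$. It follows in turn that
$$H=R+O(h),\qquad K=-\gamma H^{-1}B'PA=O(1),\qquad L=I+O(h),\qquad \Delta=O(1).$$
The last estimate uses $1-\gamma\le h$.

**3) Loss of damping.** Put $r=|\det L|\in(0,1)$ and $\epsilon=1-r^2$. All poles have modulus at least $r$, and $1-\gamma r^2\le1-\gamma+\epsilon$.

Since $K$ is bounded, (21) gives $W:=\sum_{t<T}\gamma^tL^tBB'(L')^t\succeq c_0hI$. Each term of $\Sigma_\gamma$ occurs at most $T$ times in $\sum_t\gamma^tL^tW(L')^t$. By (20) applied to $L'$,
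$$\Sigma_\gamma\succeq\frac1T\sum_{t\ge0}\gamma^tL^tW(L')^t\succeq\frac{c_0h^2}{1-\gamma+\epsilon}\,I.$$
By (5) and Step 2, $C\Sigma^2\succeq\Sigma\Delta\Sigma\succeq c_0\Sigma_\gamma$. Hence
$$\|\Sigma^{-1}\|\le\frac Ch\sqrt{1-\gamma+\epsilon}.$$

Equation (4) gives $r^2=\det(I-\Sigma^{-1}BB')$, and the eigenvalues of $\Sigma^{-1}BB'$ lie in $[0,1]$. Therefore
$$\epsilon\le Tr(B'\Sigma^{-1}B)\le Ch\sqrt{1-\gamma+\epsilon}\le Ch\sqrt{1-\gamma}+\tfrac12C^2h^2+\tfrac12\epsilon.$$
This proves (9).

**4) The cost.** By (9), $1-\gamma r^2\le C(1-\gamma+h^2)$. Then (20) gives
$$J_K(x)\ge\lambda_{\min}(Q)\sum_{t\ge0}\gamma^t\|L^tx\|^2\ge\frac{c_0\|x\|^2}{1-\gamma+h^2}.$$
Combining this with (22) proves (10).

**5) Sharpness.** Take $A=1$, $B=h$ and $Q=R=1$. Section IV-A gives a unique equilibrium, with $q=h^2$. With $\epsilon=1-\ell^2$, equation (11) becomes
$$\gamma h^2\ell=(1-\ell)(1-\gamma\ell)+\frac{\gamma^2\epsilon^2}{1-\gamma+\gamma\epsilon}.$$
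By (9), the first term on the right is $O(h^{5/2})$. Hence $\epsilon^2\asymp h^2(1-\gamma+\epsilon)$, which gives $\epsilon\asymp h\sqrt{1-\gamma}+h^2$.

Moreover $K=(\ell-1)/h\to0$, so
$$P_K=\frac{1+K^2}{1-\gamma\ell^2}\asymp\frac1{1-\gamma+h^2}.$$
The Riccati equation $P^*=1+\gamma P^*/(1+\gamma h^2P^*)$ implies $hP^*(1+hP^*)\ge1$. Together with (22), this gives $P^*\asymp1/h$. Both (9) and (10) are thus attained up to constants. ∎

## VII. References

[1] W. Hao, P. C. Heredia, and S. Mou, "Optimal control of nonlinear systems with unknown dynamics," arXiv:2305.15188.

[2] Z. Yang, Y. Chen, M. Hong, and Z. Wang, "On the global convergence of actor-critic: A case for linear quadratic regulator with ergodic cost," arXiv:1907.06246, 2019.

[3] M. Zhou and J. Lu, "Single time-scale actor-critic method to solve the linear quadratic regulator with convergence guarantees," arXiv:2202.00048, 2022.

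[4] X. Shang, M. Haseli, J. Cortés, and Y. Zheng, "On the existence of Koopman linear embeddings for controlled nonlinear systems," arXiv:2602.14537, 2026.

[5] J. Heeg and K. Worthmann, "Limitations of LTI Koopman modeling for nonlinear control systems," arXiv:2604.25290, 2026.

[6] P. J. Werbos, "Consistency of HDP applied to a simple reinforcement learning problem," *Neural Networks*, vol. 3, pp. 179–189, 1990.

[7] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," in *Proc. International Conference on Machine Learning*, 1995.

[8] Y. Jia and X. Y. Zhou, "Policy evaluation and temporal-difference learning in continuous time and space: A martingale approach," *Journal of Machine Learning Research*, vol. 23, 2022.

[9] D. Lee and H. Yang, "Bellman residual minimization for control: Geometry, stationarity, and convergence," arXiv:2601.18840, 2026.

[10] Y. Genin, Y. Nesterov, and P. Van Dooren, "The analytic center of LMI's and Riccati equations," in *Proc. European Control Conference*, 1999.

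[11] D. Bankmann, V. Mehrmann, Y. Nesterov, and P. Van Dooren, "Computation of the analytic center of the solution set of the linear matrix inequality arising in continuous- and discrete-time passivity analysis," *Vietnam Journal of Mathematics*, vol. 48, pp. 633–659, 2020.

[12] J. Bhandari, D. Russo, and R. Singal, "A finite time analysis of temporal difference learning with linear function approximation," in *Proc. Conference on Learning Theory*, 2018.

[13] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[14] L. Vandenberghe and S. Boyd, "Semidefinite programming," *SIAM Review*, vol. 38, pp. 49–95, 1996.
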